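\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\post}{\mathbb{P}_{\cdot|D,\theta}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{ex}[thm]{Example}

\title{\Large A Short Proof of Posterior Rank Consistency\\ in the High Dimensional Vector Error Correction Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Shestopaloff state that a Spike-and-Slab Lasso posterior recovers the cointegration rank of a decomposed Vector Error Correction Model (VECM). We show that the statement is false as printed, and give a short proof of a corrected version. The correction adds a signal condition and excludes one endpoint of the range of prior weights. Neither change can be dropped, and the signal condition has the optimal order for well-conditioned designs. The proof rests on one inequality: when a row of the coefficient matrix is zero, the Bayes factor of any translate of the spike against the spike has mean at most one. This gives a finite-sample bound for every design, without any posterior contraction theorem.
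\end{abstract}

\section{Introduction}

Write $[p]=\{1,\dots,p\}$, and let $Y_0,\dots,Y_T\in\mR^p$ be observations of a non-stationary time series with stationary differences $\Delta Y_t$. For a matrix $\beta$, the $i$-th row is $\beta_i$, regarded as a column vector. We use $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, and $\phi$ for the standard Gaussian density in any dimension.

This paper concerns the main theorem of Yang and Shestopaloff (2023, Theorem 8). We refer to their paper as YS.

\subsection{VECM and the rank consistency statement}

In the VECM $\Delta Y_t=\Pi Y_{t-1}+\varepsilon_t$, the number of cointegration relationships is $r=\operatorname{rank}(\Pi)$. YS rotate and normalise the regressors, and work with a coefficient matrix $\beta\in\mR^{p\times p}$ whose rank $r$ is also its number of non-zero rows. The generalised rank $\tilde r(\hat\beta)$ of a posterior draw counts the rows $i$ that have an entry larger in modulus than a threshold $\delta_i$.

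The hypotheses of their theorem are Assumption \ref{ass} below and
\begin{equation}\label{ys}
|\beta_{i,j}|>\delta_i\ \text{ whenever }\beta_{i,j}\ne0,\qquad \delta_i\le qM\sqrt{\log p/T},
\end{equation}
where $q=\|\beta\|_0$ and $M$ is a constant. Its conclusion is
\begin{equation}\label{goal}
\sup_\beta\mE_\beta\big[\post(\tilde r(\hat\beta)\ne r)\big]\to0\qquad\text{as }p,T\to\infty.
\end{equation}

\emph{This statement is false, so we cannot prove it as printed.} It fails for two separate reasons. First, \eqref{ys} admits rows too small for any method to detect. Secondly, the prior weight of the slab is $\theta\asymp p^{-a}$ with $a\ge2$, and at $a=2$ the posterior can select false rows however strong the signal is.

We prove \eqref{goal} for all $a>2$ under a signal condition, over the whole stated range of the other parameters. We also prove it for $a=2$ when the slab is sufficiently flat.

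\subsection{Literature Review}

The VECM is due to Engle and Granger (1987), and the decomposition used in YS to Liang and Schienle (2019). The Spike-and-Slab Lasso (SSL) and its threshold come from Ro\v{c}kov\'a (2018) and Ro\v{c}kov\'a and George (2018).

The argument in YS imports Theorems 7 and 8 of the latter paper, which bound the posterior dimension and the contraction rate. It then splits into cases according to the dimension. The two failures above correspond to two of its steps. The contraction result is used at radius $\delta_i$, which \eqref{ys} allows to be far below the contraction radius. Also, limits for single rows are combined over $p-r$ zero rows without a rate.

The closest results we know are selection theorems for a single regression. Castillo, Schmidt-Hieber and van der Vaart (2015, Corollary 1) treat a point-mass spike. Song and Liang (2017, Theorem 2.3) and Jiang and Sun (2019, Theorem 4.3) allow a continuous spike of width $o(p^{-1}\sqrt{\log p/T})$. All three assume a minimal signal and local invertibility of the design. They first establish contraction, and then compare the true support with its supersets. Our proof needs neither stage, because recovering the rank only requires deciding whether each row is zero.

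The ingredients are classical. Our key inequality is a log-concave instance of the principle of Anderson (1955). The only non-elementary result we use is the following theorem of Pr\'ekopa (1973):
\begin{quote}
If $F:\mR^k\times\mR^l\to[0,\infty)$ is log-concave, then so is $x\mapsto\int F(x,z)\,dz$.
\end{quote}
We combine it with the self-decomposability of the Laplace law (see Kotz, Kozubowski and Podg\'orski, 2001), which we verify below. The lower bound \eqref{lower} adapts the symmetry argument of Castillo et al.\ (2015, Lemma 2). Testing against a convex set and the two-point lower bound are in the tradition of Le Cam (1973), and taking square roots of posterior masses is familiar from Walker (2004). We are not aware of an earlier use of the inequality \eqref{key} for the SSL.

\subsection{Organisation}

Section 2 sets out the model, proves the corrected theorem and states two extensions. Section 3 gives the counterexamples, and Section 4 discusses the scope of the result. The appendix proves the extensions, which the main proof does not use.

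\section{Methodology}

\subsection{SSL distribution on decomposed VECM}

Let $X\in\mR^{T\times p}$ contain the processed regressors, and let $y_i\in\mR^T$ contain the responses of the $i$-th equation.

\begin{defn}[Model and prior]\label{model}
The design $X$ is fixed, and the data $D$ are
\[
y_i=X\beta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,I_T)\ \text{ independent},\quad i\in[p].
\]
Let $0<\theta\le\frac12$ and $\lambda_{0,i}>\lambda_1>0$. Under the prior the entries are independent, and those of row $i$ have density $(1-\theta)\psi_{0,i}+\theta\psi_1$. The spike and the slab are
\[
\psi_{0,i}(x)=\tfrac12\lambda_{0,i}e^{-\lambda_{0,i}|x|},\qquad \psi_1(x)=\tfrac12\lambda_1e^{-\lambda_1|x|}.
\]
The posterior is written $\post$, and $\hat\beta$ is a draw from it.
\end{defn}

This is the setting of the results that YS import: the design is fixed, the variance is known, and $\theta$ is given. The model displayed in YS has one mixing indicator per row, but their penalty, algorithms and proof use the entrywise prior above. Their Jeffreys prior on the variances is treated in Proposition \ref{jeff}. A true variance $\sigma_i^2\neq1$ is handled by dividing $y_i$ and $X$ by $\sigma_i$ in row $i$.

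\subsection{Asymptotic Analysis}

\begin{defn}[Threshold, generalised rank and separation]
The inequality $\theta\psi_1(x)>(1-\theta)\psi_{0,i}(x)$ holds exactly when $|x|>\delta_i$, where
\[
\delta_i:=\frac1{\lambda_{0,i}-\lambda_1}\log\frac{(1-\theta)\lambda_{0,i}}{\theta\lambda_1}.
\]
Put $Q_i:=[-\delta_i,\delta_i]^p$ and $\tilde r(\hat\beta):=|\{i:\hat\beta_i\notin Q_i\}|$. For the true matrix, let $r$ be the number of non-zero rows, and put
\[
q_i:=\|\beta_i\|_0,\qquad q^M:=\max_iq_i,\qquad d_i:=\min_{u\in Q_i}\|X(\beta_i-u)\|.
\]
\end{defn}

\begin{ass}[Asymptotic assumptions of YS]\label{ass}
The numbers $r$ and $q^M$ do not depend on $p$. For some $a,b\ge2$,
\[
(1-\theta)/\theta\asymp p^a,\qquad \min_i\lambda_{0,i}\gtrsim p^b,\qquad \sqrt T/p\le\lambda_1\le4\sqrt{T\log p}.
\]
We take the columns of $X$ to have norm $\sqrt T$, the usual scaling for this range of $\lambda_1$.\footnote{The data processing in YS gives columns of norm $T$. Theorem \ref{main} holds for that scaling, with the same proof, if $\frac12q_i\log T$ is added to $L_i$.}
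\end{ass}

The next two lemmas do not use Assumption \ref{ass}. The posterior factorises over rows, so fix $i$ and drop it from $y_i,\varepsilon_i,\psi_{0,i},\lambda_{0,i}$. Let $\pi$ be the prior density of the row, let $S$ be the support of $\beta_i$, and let $N$ be the largest column norm of $X$. Let $U\in\mR^p$ vanish on $S$ and have independent spike coordinates elsewhere. Define
\begin{gather*}
m(z):=\int\phi(z-Xu)\pi(u)\,du,\qquad g(z):=\mE\,\phi(z-XU),\\
c_i:=(1-\theta)^p\,e^{-\lambda_1\|\beta_i\|_1-1/2}\Big(\frac{\theta}{1+q_iN/\lambda_1}\Big)^{q_i}.
\end{gather*}
The posterior density of the row is $\phi(y-Xu)\pi(u)/m(y)$.

\begin{lem}[Comparison with the spike]\label{compare}
For all $v,z\in\mR^T$,
\begin{gather}
\mE\,\frac{g(\varepsilon+v)}{g(\varepsilon)}\le1,\qquad \mE\,\frac{m(\varepsilon+v)}{g(\varepsilon)}\le1,\label{key}\\
m(X\beta_i+z)\ge c_i\,g(z).\label{lower}
\end{gather}
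\end{lem}

\begin{proof}
The function $g$ is even, and it is log-concave by Pr\'ekopa's theorem. The ratio
\[
g(z)/\phi(z)=\mE\exp\big(\langle z,XU\rangle-\|XU\|^2/2\big)
\]
is log-convex by H\"older's inequality. By Pr\'ekopa's theorem again, the even function
\[
v\mapsto\int g(z+v)\,\frac{\phi(z)}{g(z)}\,dz
\]
is log-concave. It is therefore largest at $v=0$, where it equals $1$. This is the first inequality.

With $k=\lambda_1^2/\lambda_0^2<1$, the characteristic functions of the slab and the spike satisfy
\[
\frac{\lambda_1^2}{\lambda_1^2+t^2}=\frac{\lambda_0^2}{\lambda_0^2+t^2}\Big(k+(1-k)\frac{\lambda_1^2}{\lambda_1^2+t^2}\Big).
\]
So the slab is the spike convolved with a probability measure. Hence $\pi$ is the density of $U+V$ for some $V$ independent of $U$, and $m(z)=\mE\,g(z-XV)$. Averaging the first inequality over $V$ gives the second.

For \eqref{lower}, let $W$ have independent slab coordinates on $S$ and vanish elsewhere. Keep only the component of $\pi$ with the slab on $S$ and the spike elsewhere. Since $\psi_1(\beta_{i,j}+x)\ge e^{-\lambda_1|\beta_{i,j}|}\psi_1(x)$,
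\[
m(X\beta_i+z)\ge(1-\theta)^p\,\theta^{q_i}e^{-\lambda_1\|\beta_i\|_1}\,\mE\,g(z-XW).
\]
As $\cosh\ge1$, we have $\phi(z-v)+\phi(z+v)\ge2e^{-\|v\|^2/2}\phi(z)$, and by averaging the same holds for $g$. By symmetry of $W$, it follows that $\mE\,g(z-XW)\ge e^{-1/2}g(z)\,\mP(\|XW\|\le1)$. This last event contains $\{q_iN|W_j|\le1\text{ for all }j\in S\}$, whose probability is at least $(1+q_iN/\lambda_1)^{-q_i}$ because $1-e^{-x}\ge x/(1+x)$.
\end{proof}

\begin{lem}[Posterior concentration in one row]\label{row}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta_i=0$, then $\mE_\beta[\post(\hat\beta_i\notin Q_i)]\le2p\theta$.
\item[(b)] For any $\beta_i$ and any non-empty closed convex $K\subset\mR^p$,
\[
\mE_\beta[\post(\hat\beta_i\in K)]\le c_i^{-1/2}e^{-d^2/8},\qquad d:=\inf_{u\in K}\|X(\beta_i-u)\|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Outside $Q_i$, the slab term exceeds the spike term in some coordinate. There the all-spike component is at most half of $\pi$, so
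\begin{equation}\label{half}
\pi\,\mathbf 1_{Q_i^c}\le2\big(\pi-(1-\theta)^p\psi_0^{\otimes p}\big).
\end{equation}
Since $S=\emptyset$ and $y=\varepsilon$, this gives $\post(\hat\beta_i\notin Q_i)\le2-2(1-\theta)^pg(\varepsilon)/m(\varepsilon)$. By \eqref{key} and Jensen's inequality, $\mE[g(\varepsilon)/m(\varepsilon)]\ge1$. Finally, $1-(1-\theta)^p\le p\theta$.

(b) Let $2w$ be the point of least norm in the closure of the convex set $X(\beta_i-K)$. Then $\|w\|=d/2$, and $\langle X(\beta_i-u),w\rangle\ge d^2/2$ for $u\in K$. For such $u$,
\[
\frac{\phi(y-Xu)}{\phi(y-w-Xu)}=e^{-\langle y-Xu,w\rangle+\|w\|^2/2}\le e^{-\langle\varepsilon,w\rangle-3d^2/8}.
\]
Integrating against $\pi$ and using \eqref{lower}, we get
\[
\post(\hat\beta_i\in K)\le e^{-\langle\varepsilon,w\rangle-3d^2/8}\cdot\frac{m(\varepsilon+X\beta_i-w)}{c_i\,g(\varepsilon)}.
\]
The first factor has mean $e^{-d^2/4}$. The second has mean at most $1/c_i$ by \eqref{key}. A probability is at most its square root, so the Cauchy--Schwarz inequality finishes the proof.
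\end{proof}

\begin{thm}[Posterior rank consistency]\label{main}
For every $p,T,X$ and $\beta$,
\begin{equation}\label{finite}
\mE_\beta\big[\post(\tilde r(\hat\beta)\ne r)\big]\le2p^2\theta+\sum_{i:\,\beta_i\ne0}c_i^{-1/2}e^{-d_i^2/8}.
\end{equation}
Under Assumption \ref{ass}, this is $O(p^{2-a}+p^{-1/2})$ uniformly over the matrices whose non-zero rows satisfy
\begin{equation}\label{signal}
d_i^2\ge4L_i,\qquad L_i:=\lambda_1\|\beta_i\|_1+(a+2)q_i\log p.
\end{equation}
In particular, if $a>2$, then \eqref{goal} holds over these matrices.
\end{thm}

\begin{proof}
If $\tilde r(\hat\beta)\ne r$, then $\hat\beta_i\notin Q_i$ for some zero row, or $\hat\beta_i\in Q_i$ for some non-zero row. Summing Lemma \ref{row} over the rows, with $K=Q_i$, gives \eqref{finite}. Under Assumption \ref{ass} we have $\theta\asymp p^{-a}$ and $N/\lambda_1\le p$. Thus $1/c_i=O(e^{L_i}/p)$ when $q_i\ge1$, and by \eqref{signal} each of the $r$ terms of the sum is $O(p^{-1/2})$.
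\end{proof}

The theorem does not use \eqref{ys}. Its signal condition follows from the usual lower bound on coefficients, which is needed for only one entry of each non-zero row.

\begin{cor}[Size of the signal]\label{betamin}
Let Assumption \ref{ass} hold, fix $\kappa>0$, and put $h_i=\|\beta_i\|_\infty$. There is $C=C(\kappa,a,q^M)$ such that $h_i\ge C\sqrt{\log p/T}$ implies \eqref{signal} in each of these cases:
\begin{enumerate}
\item[(a)] $X^\intercal X\succeq\kappa^2TI_p$ and $h_i\ge2\delta_i$;
\item[(b)] $\|X\beta_i\|\ge\kappa\sqrt T\,h_i$ and $h_i\ge2p\delta_i/\kappa$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $d_i\ge\kappa\sqrt T(h_i-\delta_i)$ in case (a), and $d_i\ge\sqrt T(\kappa h_i-p\delta_i)$ in case (b). In both cases $d_i^2\ge\kappa^2Th_i^2/4$. On the other hand, $L_i\le q^M\big(4/C+(a+2)/C^2\big)Th_i^2$. Take $C$ large.
\end{proof}

Under \eqref{ys}, the requirement $h_i\ge2\delta_i$ in (a) is met by enlarging $C$. The same is true of the second requirement in (b) when $T\le p^2/\log p$, since then $\delta_i=O(p^{-2}\log p)$. Case (b) allows singular designs, including $T<p$.

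\subsection{Extensions}

The inequality \eqref{key} also handles the endpoint $a=2$ and unknown variances. The proofs are in the appendix.

\begin{prop}[The endpoint $a=2$]\label{endpoint}
Let Assumption \ref{ass} hold with $a=2$. Choose $\ell_i>0$ such that $\|Xu\|\ge5\sqrt{\log p}$ whenever one coordinate of $u$ has modulus at least $\ell_i$ and the others have modulus at most $\delta_i$. Suppose that $\lambda_1\max_i\ell_i\to0$, or that $\ell_i\le\delta_i$ for all $i$. Then \eqref{goal} holds over the matrices satisfying \eqref{signal}.
\end{prop}

One may always take $\ell_i=p\delta_i+5\sqrt{\log p/T}$. If $X^\intercal X\succeq\kappa^2TI_p$, one may take $\ell_i=5\kappa^{-1}\sqrt{\log p/T}$, and then $\lambda_1=o(\sqrt{T/\log p})$ suffices.

\begin{prop}[Unknown variances]\label{jeff}
Let the data follow Definition \ref{model}, but form the posterior with an unknown variance $\sigma_i^2$ in each row, with prior density proportional to $\sigma_i^{-2}$. Let Assumption \ref{ass} hold with $a>2$, and let $\liminf T/p>1$. Then \eqref{goal} holds over the matrices whose entries are bounded by a fixed constant and whose non-zero rows satisfy $d_i^2\ge16L_i$.
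\end{prop}

Some restriction on $T$ is needed here. If $X$ has rank $T$, the marginal likelihood has a positive limit as $\sigma_i\to0$, and the posterior is improper.

\section{Counterexamples}

\subsection{Outline of Examples}

Throughout this section $X^\intercal X=TI_p$, $\lambda_{0,i}=p^2$ and $(1-\theta)/\theta=p^a$. We write $\delta$ for the common threshold and $Z$ for a standard Gaussian variable.

In the first three examples, $T=3p$ and $\lambda_1=\sqrt{T/\log p}$, so $\delta\asymp p^{-2}\log p$. These examples satisfy Assumption \ref{ass} and \eqref{ys} for large $p$. They also lie in the regime $pr<T\le p^2$ that motivates YS.

\subsection{Summary of Results}

\begin{ex}[No method satisfies the printed statement]\label{two}
The matrices $\beta=e_1e_1^\intercal$ and $\beta'=\beta+2\delta e_2e_2^\intercal$ have ranks $1$ and $2$. The Kullback--Leibler divergence between their data distributions is $2\delta^2T\to0$. By Pinsker's inequality, the error probabilities of any randomised rank estimator under $\beta$ and $\beta'$ sum to at least $1-o(1)$. So \eqref{goal} cannot hold for both $r=1$ and $r=2$.

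This argument applies to every reading of the prior, to unknown variances, and to the posterior mode. It also applies to columns of norm $T$, since $\delta^2T^2\to0$.
\end{ex}

\begin{ex}[The order of the signal is optimal]\label{order}
Let $a>2$ and $\beta=\sqrt{\log p/T}\,e_1e_1^\intercal$. The likelihood ratio of the first row against a zero row has second moment $e^{\|X\beta_1\|^2}=p$ under the latter. By the Cauchy--Schwarz inequality and Lemma \ref{row}(a),
\[
\mE_\beta[\post(\tilde r(\hat\beta)\ne0)]\le\sqrt{p\cdot2p\theta}+2p^2\theta\to0,
\]
although $r=1$. Thus the order $\sqrt{\log p/T}$ in Corollary \ref{betamin} cannot be lowered.
\end{ex}

\begin{ex}[Failure at $a=2$ with a strong signal]\label{atwo}
Let $a=2$ and $\beta=e_1e_1^\intercal$. Then \eqref{signal} holds for large $p$, and the first row is detected by Lemma \ref{row}(b).

The posterior factorises over entries. An entry with value $x$ is observed through $z\sim N(\sqrt Tx,1)$, independently of the others. For $|z|\le\sqrt{\log p}$ and large $p$, splitting the prior at $|x|=\delta$ bounds the marginal density of $z$ by
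\[
\phi(z)e^{\delta\sqrt{T\log p}}+2\theta\le2\phi(z).
\]
So for a zero entry, the expected posterior probability of exceeding $\delta$ in modulus is at least
\[
\frac\theta2\int_{\delta<|x|\le\frac12\sqrt{\log p/T}}\psi_1(x)\,\mP\big(|\sqrt Tx+Z|\le\sqrt{\log p}\big)\,dx
=\frac\theta2\big(1-e^{-1/2}-o(1)\big)\ge\frac\theta6 .
\]
The expected posterior probability of selecting no zero row is then at most $(1-\theta/6)^{p(p-1)}$. Hence
\[
\liminf\mE_\beta[\post(\tilde r(\hat\beta)\ne1)]\ge1-e^{-1/6}>0.
\]
In particular, the condition $\lambda_1=o(\sqrt{T/\log p})$ after Proposition \ref{endpoint} cannot be relaxed from $o$ to $O$.
\end{ex}

\begin{ex}[Reversing the inequality in \eqref{ys} is not enough]
One might suspect that $\delta_i\ge qM\sqrt{\log p/T}$ was intended. Take $T=p^5$, $a=3$ and $\lambda_1=p^{3/2}$. Then $T\delta^2\asymp p\log^2p$, so this reversed inequality holds. Let $\beta=(\delta+1/T)e_1e_1^\intercal$.

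The prior density of an entry decreases in $|x|$, so its posterior gives $[-\delta,\delta]$ at least as much mass as the posterior under a flat prior. The expectation of the latter mass is $\mP(|\beta_{i,j}+\sqrt{2/T}\,Z|\le\delta)$. This tends to $\frac12$ for the non-zero entry and is $1-o(p^{-2})$ for the others. Hence $\liminf\mE_\beta[\post(\tilde r(\hat\beta)=0)]\ge\frac12$.

With the margin $h_i\ge2\delta_i$, a well-conditioned design and $M$ large, the reversed statement does hold for all $a\ge2$. This follows from Theorem \ref{main}, Corollary \ref{betamin}(a) and Proposition \ref{endpoint}.
\end{ex}

\section{Conclusion}

\subsection{Discussions}

Our positive results concern the posterior distribution given $\theta$, as \eqref{goal} does. They make no claim about the posterior mode or the output of the EM algorithms. Like the argument in YS, they treat the processed regressors as a fixed design. In a time series these regressors depend on the noise, through the lag and through the preliminary decomposition, and we do not analyse that dependence. We have also shown the signal condition to be of optimal order only for well-conditioned designs.

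\subsection{Contribution}

The rank consistency theorem needs a signal condition and a restriction at $a=2$. With these in place, it follows from Lemmas \ref{compare} and \ref{row} and a union bound over rows. The single inequality \eqref{key} replaces the imported dimension and contraction theorems, as well as the case analysis. It also shows that the expected posterior probability of overestimating the rank is at most $2p^2\theta$, whatever the design, the sample size, the signal and the width of the spike.

\appendix
\section{Technical appendix}

\subsection{Proof of Proposition \ref{endpoint}}

The non-zero rows are treated as in Theorem \ref{main}. Fix a zero row, for which $m\ge(1-\theta)^pg$. If $\pi\mathbf 1_F\le\psi_0^{\otimes p}*\mu$ for a finite measure $\mu$, then \eqref{key} gives
\begin{equation}\label{dom}
\mE_\beta[\post(\hat\beta_i\in F)]\le(1-\theta)^{-p}\mu(\mR^p).
\end{equation}
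We build $\mu$ as a product over coordinates, using three facts about the prior density $f$ of one entry.
\begin{itemize}
\item $f$ is $\psi_0$ convolved with a measure of mass $1$.
\item $f\mathbf 1_{|x|>\delta_i}\le2\theta\psi_1$, which is $\psi_0$ convolved with a measure of mass $2\theta$.
\item If $\ell_i>\delta_i$, then $f\mathbf 1_{\delta_i<|x|<\ell_i}\le\theta\lambda_1\mathbf 1_{|x|<\ell_i}\le\psi_0*(2\theta\lambda_1\mathbf 1_{[-2\ell_i,2\ell_i]})$, because $\lambda_0\ell_i\ge\lambda_0\delta_i\ge\log2$ for large $p$. The mass here is $8\theta\lambda_1\ell_i$.
\end{itemize}
A point outside $Q_i$ is of at least one of three kinds.
\begin{enumerate}
\item Two of its coordinates exceed $\delta_i$ in modulus. By \eqref{dom}, such points have expected posterior mass $O(p^2\theta^2)$.
\item Some coordinate has modulus in $(\delta_i,\ell_i)$. Such points have expected posterior mass $O(p\theta\lambda_1\ell_i)$, and there are none if $\ell_i\le\delta_i$.
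\item It lies in one of the $2p$ convex sets $\{\pm u_j\ge\ell_i,\ |u_k|\le\delta_i\text{ for }k\ne j\}$. By Lemma \ref{row}(b), each has expected posterior mass $O(p^{-25/8})$.
\end{enumerate}
As $\theta\asymp p^{-2}$, the total is $o(1/p)$ uniformly in $i$. Summing over the zero rows completes the proof. \qed

\subsection{Proof of Proposition \ref{jeff}}

Fix a row and put $n=T-p$, so that $n\asymp T$. Rotate $\mR^T$ so that the columns of $X$ lie in the first $p$ coordinates. Write $y=(z,z')$, where $z=X\beta_i+\varepsilon\in\mR^p$ and $z'\sim N(0,I_n)$ is independent of $\varepsilon\sim N(0,I_p)$. Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. Define $g_\sigma$ and $m_\sigma$ on $\mR^p$ as before, with $\phi_\sigma$ in place of $\phi$. Then $m_\sigma$ is a mixture of translates of $g_\sigma$, and Lemma \ref{compare} applies to $g_1$ and $m_1$.

\paragraph{The denominator.}
The prior on $\sigma$ is $d\sigma/\sigma$. For $0\ne x\in\mR^T$, direct integration and Stirling's bound give
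\[
\int_0^\infty\phi_\sigma(x)\frac{d\sigma}\sigma=\tfrac12\Gamma(T/2)(2e/T)^{T/2}\sup_\sigma\phi_\sigma(x)\ge T^{-1/2}\phi_1(x).
\]
The integral is proportional to $\|x\|^{-T}$, so the posterior is proper when $z'\ne0$. By \eqref{lower}, its normalising constant is at least $c_iT^{-1/2}\phi_1(z')g_1(\varepsilon)$.

Put $\eta=2\sqrt{\log p/n}$ and $G=\{x\in\mR^n:e^{-\eta}\le\|x\|/\sqrt n\le e^\eta\}$. The Chernoff bound $e^{-n(t-1-\log t)/2}$ for the tails of $\chi_n^2/n$ gives $\mP(z'\notin G)\le p^{-4+o(1)}$. Define a measure on $(0,\infty)$ by
\[
\nu(d\sigma):=\sqrt T\;\mP(\sigma z'\in G)\,\frac{d\sigma}\sigma .
\]
Integrating over $z'$ shows that, for any Borel set $F$ and any event $H$ determined by $\varepsilon$,
\begin{equation}\label{transfer}
\mE_\beta\big[\mathbf 1_{z'\in G}\mathbf 1_H\,\post(\hat\beta_i\in F)\big]\le\frac1{c_i}\int\mE\Big[\frac{\mathbf 1_H}{g_1(\varepsilon)}\int_F\phi_\sigma(z-Xu)\pi(u)\,du\Big]\nu(d\sigma).
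\end{equation}
For fixed $z'$, the condition $\sigma z'\in G$ confines $\sigma$ to $\sqrt n\,\|z'\|^{-1}[e^{-\eta},e^\eta]$. This interval has measure $2\eta$ under $d\sigma/\sigma$. Hence $\nu$ has total mass $|\nu|=2\eta\sqrt T=O(\sqrt{\log p})$. For large $p$, the Chernoff bound also gives
\[
\nu((2,\infty))\le|\nu|\,\mP(\|z'\|\le e^\eta\sqrt n/2)\le|\nu|\,e^{-n/4}.
\]

\paragraph{The comparison inequality.}
Let $J(\sigma)=\sup_v\mE[g_\sigma(\varepsilon+v)/g_1(\varepsilon)]$. We claim that
\begin{equation}\label{J}
\int J\,d\nu=O(\sqrt{\log p}).
\end{equation}
For $\sigma\ge1$, the density $g_\sigma$ is a mixture of translates of $g_1$. For $\sigma<1$, we have $g_\sigma\le\sigma^{-p}g_1$. So \eqref{key} gives $J(\sigma)\le\max(1,\sigma^{-p})$. If $T>p^3$, it follows that
\[
\int J\,d\nu\le|\nu|\Big(1+e^{p\eta}\,\mE\big[(\|z'\|^2/n)^{p/2}\big]\Big)=O(|\nu|),
\]
since $p\eta\to0$ and $\mE[(\|z'\|^2/n)^p]=\prod_{k=0}^{p-1}(1+2k/n)\le e^{p^2/n}$. If $T\le p^3$, Jensen's inequality gives $g_1/\phi_1\ge e^{-\mE\|XU\|^2/2}\ge e^{-pT/\lambda_0^2}$. Then $J\le e^{pT/\lambda_0^2}=O(1)$. This proves \eqref{J}.

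\paragraph{Zero rows.}
The right side of \eqref{half} is $\psi_0^{\otimes p}$ convolved with a measure of mass at most $2p\theta$. Apply \eqref{transfer} with $F=Q_i^c$ and $H$ the sure event. By \eqref{J},
\[
\mE_\beta[\post(\hat\beta_i\notin Q_i)]\le O(p\theta\sqrt{\log p})+p^{-4+o(1)}.
\]
The sum over the zero rows tends to zero because $a>2$.

\paragraph{Non-zero rows.}
Let $w$ be the point of least norm in $X(\beta_i-Q_i)$, and let $H=\{\langle\varepsilon,w\rangle\ge-d_i^2/4\}$. Then $\mP(H^c)\le e^{-d_i^2/32}\to0$. On $H$, the computation in Lemma \ref{row}(b) gives
\[
\phi_\sigma(z-Xu)\le e^{-d_i^2/(4\sigma^2)}\phi_\sigma(z-w-Xu)\qquad\text{for }u\in Q_i.
\]
Take $F=Q_i$ and split the integral at $\sigma=2$. The right side of \eqref{transfer} is at most
\[
\frac1{c_i}\int e^{-d_i^2/(4\sigma^2)}J(\sigma)\,\nu(d\sigma)\le\frac{O(\sqrt{\log p})}{c_i}\big(e^{-d_i^2/16}+e^{-n/4}\big).
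\]
Here $1/c_i=O(e^{L_i}/p)$ and $d_i^2\ge16L_i$. Since the entries are bounded, $L_i=O(\sqrt{T\log p})=o(n)$. The bound is therefore $O(\sqrt{\log p}/p)$. Adding $\mP(H^c)$ and $\mP(z'\notin G)$, and summing over the $r$ non-zero rows, completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Castillo, I., J. Schmidt-Hieber and A. van der Vaart (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Engle, R. F. and C. W. J. Granger (1987). Co-integration and error correction: representation, estimation, and testing. \emph{Econometrica} 55, 251--276.
\item Jiang, B. and Q. Sun (2019). Bayesian high-dimensional linear regression with generic spike-and-slab priors. arXiv:1912.08993.
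\item Kotz, S., T. J. Kozubowski and K. Podg\'orski (2001). \emph{The Laplace Distribution and Generalizations}. Birkh\"auser.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.
\item Liang, C. and M. Schienle (2019). Determination of vector error correction models in high dimensions. \emph{J. Econometrics} 208, 418--441.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Ro\v{c}kov\'a, V. (2018). Bayesian estimation of sparse signals with a continuous spike-and-slab prior. \emph{Ann. Statist.} 46, 401--437.
\item Ro\v{c}kov\'a, V. and E. I. George (2018). The Spike-and-Slab LASSO. \emph{J. Amer. Statist. Assoc.} 113, 431--444.
\item Song, Q. and F. Liang (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.
\item Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2028--2043.
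\item Yang, P. R. and A. Y. Shestopaloff (2023). Bayesian analysis of high dimensional vector error correction model. arXiv:2312.17061.
\end{list}

\end{document}
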